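# How Many Pilots Does Data Freshness Need? An Asymptotically Tight Bound for Power-Constrained Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station collects updates from $N$ power-constrained sensors, at most $M$ per slot, over independent, memoryless, error-prone channels. The Age of Information (AoI) scheduler of Tang, Wang, Ciblat and Song takes a free pilot from every sensor in every slot. We study how far this requirement can be reduced. Suppose that only $P=\varphi N$ pilots fit in a slot, and that a pilot costs at most $\kappa$ times the sensor's per-slot power budget. We show that the optimum AoI grows by at most an explicit, channel-independent factor $R(\varphi,\kappa)$, up to half a slot and a factor $1+O(1/\sqrt{\min\{M,P\}})$. When every sensor type occurs many times, the last factor can be replaced by $1+o(1)$ for every $M$. A two-state example shows that $R$ cannot be lowered for any $N,M,P,\kappa$. Numerically, $R\approx1.25$ when half of the free pilots are removed, and $R\approx1.67$ when pilots are unlimited but sending one in every slot would use the whole power budget.

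## I. Introduction

A sensor with a small power budget should transmit when its channel is good. Finding those slots requires pilots, which take both airtime and energy. When updates are infrequent, a network that estimates every channel in every slot sends far more pilots than updates.

The freshness of updates is measured by the Age of Information [2]. AoI scheduling has been studied without channel observations [3], with perfect observations [4], and with perfect observations under power constraints [5]. Tang et al. [1] allow imperfect estimates and packet loss, and derive a scheduler from a linear program (LP). Their protocol uses $N$ pilots per slot and does not charge for them. The closest work with restricted probing is [6], which gives index and threshold policies for energy harvesting sources that are probed before they transmit. Limited or costly channel acquisition has also been studied for throughput and energy objectives [7], [8]. To our knowledge, the worst-case AoI loss relative to the free-pilot optimum of [1] has not been determined.

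In this paper we identify that loss for large networks. Simply slowing down the free-pilot schedule costs a factor of about $\max\{1/\varphi,1+\kappa\}$. We obtain the following results for the factor $R$ defined in (2).

- In any heterogeneous network, $R$ is achievable up to half a slot and a factor $1+O(1/\sqrt{\min\{M,P\}})$ (Theorem 1).
- If each sensor type occurs at least $L$ times, $R+O(L^{-1/5})$ is achievable up to half a slot for every $M$, including $M=1$ (Theorem 2).
- For every $N,M,P,\kappa$, no factor below $R$ is possible, whatever additive constant is allowed (Theorem 3).

For $\kappa=0$, the excess $R-1$ is only quadratic in the fraction of pilots removed, as long as that fraction stays away from one. When pilots are very scarce or costly, $R$ is asymptotically half the slow-down factor.

Several tools come from earlier work. Our delivery profile is a form of the total-time-on-test transform [9], and truncated exponential laws are classical extremal cases in reliability theory [10]. Following simulated copies of the sensors is the idea of [11]. Square-root gaps for heterogeneous weakly coupled systems appear in [12]. The Appendix uses a version of Border's feasibility condition [13].

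Section II gives the model. Section III proves the upper and lower bounds, Section IV evaluates $R$, and Section V concludes.

*Notations:* We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. A Poisson variable of mean $\lambda$ is denoted by $\mathrm{Poi}(\lambda)$.

## II. System Model

### A. Network Model

As in [1], the channel estimate $q_n(t)\in\{1,\dots,Q\}$ of sensor $n$ equals $q$ with probability $\eta_{n,q}$. A transmission under estimate $q$ takes energy $\omega_q$ and is lost with probability $\varepsilon_{n,q}$. The channels are independent across sensors and slots.

We make the pilots explicit. In each slot the base station (BS) polls at most $P$ sensors, indicated by $v_n(t)=1$. A polled sensor spends energy $\delta_n$ on a pilot, which reveals $q_n(t)$. The BS then schedules at most $M$ polled sensors, indicated by $a_n(t)=1$. Here $1\le M,P\le N$. Sensor $n$ has a power budget $\mathcal E_n>0$:
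$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\delta_nv_n(t)+\omega_{q_n(t)}a_n(t)\big]\le\mathcal E_n .$$
Put $\varphi=P/N$ and $\kappa=\max_n\delta_n/\mathcal E_n$.

### B. Age of Information

Let $x_n(1)=1$. If sensor $n$ delivers a packet in slot $t$, then $x_n(t+1)=1$. Otherwise $x_n(t+1)=x_n(t)+1$. The cost of a causal, possibly randomized policy $\pi$ is
$$J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\mathbb E[x_n(t)].$$

### C. Problem Formulation

Let $\mathrm{AoI}^{\rm pil}$ be the infimum of $J$ over feasible policies. Let $\mathrm{AoI}^{\rm opt}$ be the same infimum with $P=N$ and all $\delta_n=0$. This is the optimum studied in [1], and we assume it is finite.

**Problem 1.** Given $\varphi$ and $\kappa$, how large can $\mathrm{AoI}^{\rm pil}$ be relative to $\mathrm{AoI}^{\rm opt}$?

To state the answer, define
$$H(b,r)=\int_0^1\frac{u\,du}{b+(u\wedge r)}=r-b\ln\Big(1+\frac rb\Big)+\frac{1-r^2}{2(b+r)}.\tag{1}$$
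With $r_0=\varphi\wedge\frac1{1+\kappa}$, let
$$\Phi(b,r)=\frac{H((1-\kappa r)b,\,r)}{H(b,1)},\qquad R(\varphi,\kappa)=\min_{0<r\le r_0}\ \sup_{b>0}\ \Phi(b,r).\tag{2}$$
For $0<r\le r_0$ we have $r\le1-\kappa r\le1$, so comparing integrands gives $1\le\Phi\le1/r$. Also,
$$\lim_{b\to0}\Phi(b,r)=\frac12\Big(r+\frac1r\Big),\qquad\lim_{b\to\infty}\Phi(b,r)=\frac1{1-\kappa r}.\tag{3}$$
The function $\sup_b\Phi(b,r)$ is lower semicontinuous and diverges as $r\to0$. The minimum in (2) is therefore attained, and we fix a minimizer $r^*$.

## III. Problem Resolution

### A. Decoupling and Delivery Profiles

Take a feasible policy with $J(\pi)<\infty$. By a diagonal argument, there is a sequence of horizons along which the time-averaged probabilities of $\{x_n=x\}$ and $\{x_n=x,q_n=q,a_n=1\}$ all converge. Call the limits $\mu^n_x$ and $y^n_{x,q}$. The mean ages are bounded, so each $\mu^n$ is a probability distribution. The limits satisfy
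$$\begin{gathered}0\le y^n_{x,q}\le\mu^n_x\eta_{n,q},\qquad\mu^n_{x+1}=\mu^n_x-\sum_qy^n_{x,q}(1-\varepsilon_{n,q}),\\ \sum_{x,q}y^n_{x,q}\omega_q\le\mathcal E_n,\qquad\sum_{n,x,q}y^n_{x,q}\le M.\end{gathered}\tag{4}$$
This is the relaxation of [1] without an age cutoff. Let $\mathrm{AoI}^{\rm LP}$ be the infimum of $\frac1N\sum_{n,x}x\mu^n_x$ under (4). For the limits above, this objective is at most $J(\pi)$ by Fatou's lemma. Hence $\mathrm{AoI}^{\rm LP}\le\mathrm{AoI}^{\rm opt}$.

We now consider one sensor and drop the index $n$. It is convenient to index its decisions by a uniformly distributed label instead of by age.

**Definition 1.** A *menu* assigns transmission probabilities $p_1(u),\dots,p_Q(u)$ measurably to each label $u\in(0,1]$. Its bandwidth is $\int_0^1\sum_q\eta_qp_q(u)\,du$ and its data power is $\int_0^1\sum_q\eta_q\omega_qp_q(u)\,du$. Its *profile* is
$$f(u)=\int_0^u\sum_q\eta_q(1-\varepsilon_q)p_q(u')\,du'.$$
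For any positive function $f$ on $(0,1]$, put $\mathcal A(f)=\int_0^1u/f(u)\,du$.

**Lemma 1.**

(a) Let $\mu$ be an age distribution with tails $G_x=\sum_{x'\ge x}\mu_{x'}$. Let $f$ be positive and concave on $(0,1]$, with $\mu_x\le f(G_x)$ whenever $\mu_x>0$. Then $\sum_xx\mu_x\ge\mathcal A(f)$.

(b) For each sensor in a solution of (4), there is a menu with the same bandwidth and data power whose profile $f$ is positive and concave and satisfies $\mathcal A(f)\le\sum_xx\mu_x$.

(c) Any menu with positive profile $g$ can be run by a stationary policy that draws a label according to the current age. In steady state the label is uniform and the mean age is at most $\mathcal A(g)+\frac12$.

*Proof.* (a) By concavity and positivity, $u/f(u)$ is nondecreasing. Thus, when $\mu_x>0$,
$$G_x\ge\mu_x\frac{G_x}{f(G_x)}\ge\int_{G_{x+1}}^{G_x}\frac{u\,du}{f(u)}.$$
Sum over $x$ and use $\sum_xG_x=\sum_xx\mu_x$.

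(b) Put $p_{x,q}=y_{x,q}/(\mu_x\eta_q)$, with $0/0=0$, and $z_x=\sum_q\eta_q(1-\varepsilon_q)p_{x,q}$. Let $X\sim\mu$, let $V$ be independent and uniform on $(0,1)$, and set
$$U=\mu\{x:z_x>z_X\}+V\,\mu\{x:z_x=z_X\}.\tag{5}$$
Then $U$ is uniform, and $z_X=z(U)$ almost surely for a nonincreasing function $z$. The menu $p_q(u)=\mathbb E[p_{X,q}\mid U=u]$ preserves bandwidth and data power. Its profile $f(u)=\int_0^uz$ is concave.

Telescoping (4) gives $\mu_x=\mathbb E[z(U)\mathbf 1\{X\ge x\}]$. Among events of probability $G_x$, the integral of $z(U)$ is largest on $\{U\le G_x\}$. Hence $\mu_x\le f(G_x)$. In particular $f(1)\ge\mu_1>0$, so $f$ is positive and (a) applies.

(c) Note that $g(u)\le u$. Define $G_1=1$, $\mu_x=g(G_x)$ and $G_{x+1}=G_x-\mu_x$. Since $g$ is continuous and positive on $(0,1]$, we have $G_x\downarrow0$, so $\mu$ is a distribution.

At age $x$, draw the label uniformly from $(G_{x+1},G_x]$. The delivery probability is then
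$$\frac{g(G_x)-g(G_{x+1})}{\mu_x}=1-\frac{\mu_{x+1}}{\mu_x}.$$
Hence $\mu$ is stationary and the label is uniform. Finally, since $g$ is nondecreasing,
$$\sum_xG_x-\frac12=\sum_x\frac{G_x+G_{x+1}}2=\sum_{x:\mu_x>0}\int_{G_{x+1}}^{G_x}\frac{u\,du}{g(G_x)}\le\mathcal A(g).\qquad\blacksquare$$

### B. Single Sensor Polling

Fix $0<r\le r_0$, and put $s=1-\kappa r$ and $\theta=r/s\le1$. Starting from the menu of Lemma 1(b), define the *sleeping menu* as follows. For $u>r$, send nothing. For $u\le r$, send a pilot and transmit with probability $p_q(u/s)$. In Lemma 1(c) labels decrease with age, so the sensor sleeps until its age reaches a possibly randomized threshold.

The sleeping menu has pilot rate $r\le\varphi$ and uses no more bandwidth than the original. Its total power is at most $s\mathcal E+\kappa r\mathcal E=\mathcal E$. Its profile is
$$g(u)=s\,f\big((u\wedge r)/s\big).\tag{6}$$

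**Lemma 2.** For every positive, nondecreasing, concave $f$, the function (6) satisfies $\mathcal A(g)\le\mathcal A(f)\sup_{b>0}\Phi(b,r)$.

*Proof.* For any number $\Lambda$, a change of variables gives
$$\Lambda\mathcal A(f)-\mathcal A(g)=(\Lambda-s)\int_0^\theta\frac{u\,du}{f(u)}+\Lambda\int_\theta^1\frac{u\,du}{f(u)}-\frac{1-r^2}{2sf(\theta)}.\tag{7}$$
Take $\Lambda=\sup_b\Phi(b,r)\ge1\ge s$. Replace $f$ by a supporting line at $\theta$ with nonnegative slope. This keeps $f(\theta)$ and does not increase either integral, so it does not increase (7).

The line is a multiple of $b+u$ with $b\ge0$, or a constant. For $f(u)=b+u$ we have $g(u)=sb+(u\wedge r)$, so (7) equals $(\Lambda-\Phi(b,r))H(b,1)\ge0$. The case $b=0$ and the constant case follow from (3). $\blacksquare$

### C. Scheduling under the Per-Slot Limits

Suppose each sensor has a stationary age-based policy that meets its power budget and has finite mean age. Suppose also that the pilot rates sum to at most $P$ and the transmission rates to at most $M$. The BS runs an independent *virtual copy* of each sensor, started in steady state. In slot $t$ it proceeds as follows.

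1. Let $\mathcal P(t)$ be the set of copies that ask for a pilot. Poll a uniformly random subset of size $P\wedge|\mathcal P(t)|$. Polled copies receive the true estimates, and the others receive simulated ones.
2. Let $\mathcal I(t)$ be the set of copies that then transmit. Choose a uniformly random subset of size $M\wedge|\mathcal I(t)|$, and schedule those of its members that were polled.
3. Update scheduled copies with the true outcomes, and the other members of $\mathcal I(t)$ with simulated outcomes.

**Lemma 3.** Let $m=M\wedge P$ and $\Gamma=1+2/\sqrt m+8/m$. This policy is feasible, and the mean age of each sensor is at most $\Gamma$ times that of its copy.

*Proof.* The per-slot limits hold by construction. Every real pilot or transmission is also a virtual one of the same energy, so the power budgets hold.

True and simulated data have the same law. We may therefore generate the independent stationary virtual trajectories first, for all $t\in\mathbb Z$, and draw the subsets afterwards.

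Fix a sensor, and let $A_t$ and $B_t$ count the *other* copies in $\mathcal P(t)$ and $\mathcal I(t)$. Call a virtual delivery *kept* if the sensor lies in both random subsets. Given the trajectories, deliveries are kept independently, with probabilities
$$\rho_t=\Big(1\wedge\frac P{1+A_t}\Big)\Big(1\wedge\frac M{1+B_t}\Big).$$
The process $\rho_t$ is stationary and independent of the sensor's own copy.

Let $t_1>t_2>\cdots$ be the copy's delivery slots before $t$. The real age is at most
$$t-t_1+\sum_{k\ge1}(t_k-t_{k+1})\,\mathbf 1\{\text{none of }t_1,\dots,t_k\text{ is kept}\}.$$
Given the copy, Hölder's inequality bounds the probability of the $k$th event by $\mathbb E[(1-\rho_0)^k]$. The copy's deliveries form a stationary renewal process, so $\mathbb E[t_k-t_{k+1}]=1/\mu_1$. If $\bar x$ is the copy's mean age, then Lemma 1(a) with $f\equiv\mu_1$ gives $1/\mu_1\le2\bar x$. Summing over $k$, the real mean age is at most
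$$\bar x\big(1+2(\mathbb E[1/\rho_0]-1)\big).$$

Write $1/\rho_0=(1+Z)(1+Z')$, where $Z=(1+A_0-P)^+/P$ and $Z'=(1+B_0-M)^+/M$. The mean and variance of $A_0$ are at most $P$. Hence $\mathbb EZ\le1/P+1/(2\sqrt P)$ and $\mathbb EZ^2\le2/P$. The same bounds hold for $Z'$ with $M$ in place of $P$. By Cauchy–Schwarz, $\mathbb E[1/\rho_0]-1\le1/\sqrt m+4/m$. $\blacksquare$

**Theorem 1.** In every network of Section II,
$$\mathrm{AoI}^{\rm pil}\le\Gamma\Big(R(\varphi,\kappa)\,\mathrm{AoI}^{\rm LP}+\frac12\Big)\le\Gamma\Big(R(\varphi,\kappa)\,\mathrm{AoI}^{\rm opt}+\frac12\Big).$$

*Proof.* Take a solution of (4) with finite objective. Apply Lemma 1(b) to each sensor, form the sleeping menu with $r=r^*$, and run it by Lemma 1(c). By Lemma 2, copy $n$ has mean age at most $R\sum_xx\mu^n_x+\frac12$. The pilot rates sum to $Nr^*\le P$, and the transmission rates to at most $M$. Apply Lemma 3 and take the infimum. $\blacksquare$

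For small $M$, the factor $\Gamma$ is not close to one. The next theorem avoids it by comparing directly with policies that obey the per-slot bandwidth limit.

**Theorem 2.** Suppose the sensors can be partitioned into classes of size at least $L$, with identical channel statistics and power budgets within each class. Then, for every $M\ge1$ and any number of classes,
$$\mathrm{AoI}^{\rm pil}\le\big(R(\varphi,\kappa)+CL^{-1/5}\big)\mathrm{AoI}^{\rm opt}+\frac12,$$
where $C$ depends only on $\varphi$ and $\kappa$.

The proof is in the Appendix. For small $M$, its policy polls a fixed number of the oldest sensors in each class.

### D. A Matching Lower Bound

In a lower bound the channel is fixed first, and the scheduler then chooses its pilot rate. We must therefore exchange the order of optimization in (2). We must also allow every pilot rate up to $r_1=\varphi\wedge(1/\kappa)$, where $1/0=\infty$.

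**Lemma 4.** For $b>0$, the function $\Phi(b,\cdot)$ is convex on $[0,1\wedge(1/\kappa)]$. Moreover,
$$\sup_{b>0}\ \min_{0\le r\le r_1}\Phi(b,r)=R(\varphi,\kappa).$$

*Proof.* For $u>0$, the denominator $(1-\kappa r)b+(u\wedge r)$ is positive and concave in $r$. This gives convexity.

Next fix $0<r\le r_0$ and $\Lambda>1$. Normalize the line $b+u$ to $f(u)=1+\sigma(u-\theta)$, where $\sigma=1/(b+\theta)$. Then $\Phi(b,r)\ge\Lambda$ exactly when (7) is nonpositive. Expression (7) is convex in $\sigma$, so these values of $b$ form an interval. Since $\Phi\ge1$, it follows that $\Phi(\cdot,r)$ is quasi-concave. By taking limits, this also holds at $r=0$.

Sion's theorem [14] permits exchanging minimum and supremum for a continuous function that is quasi-convex in the minimized variable, on a compact convex set, and quasi-concave in the other, on a convex set. As $\sup_b\Phi(b,0)=\infty$, it yields
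$$R=\sup_{b>0}\ \min_{0\le r\le r_0}\Phi(b,r).\tag{8}$$
This finishes the proof if $r_0=r_1$.

Otherwise $\kappa>0$ and $r_0=1/(1+\kappa)$. We claim that $r^*<r_0$. Observe that
$$2(1+b)H(b,1)=1+\int_0^1\frac{2u(1-u)}{b+u}\,du\ge1+\frac1{3(1+b)}.$$
For $b\ge2/\kappa$, this gives $\Phi(b,0)\le1+1/b\le1+\kappa/2$. For $b\le2/\kappa$, it shows that
$$\Phi(b,r_0)=r_0+\frac{1/r_0-r_0}{2(1+b)H(b,1)}$$
is bounded by a constant smaller than $1+\kappa$. So (8) gives $R<1+\kappa$, whereas (3) gives $\sup_b\Phi(b,r_0)\ge1+\kappa$. This proves the claim.

Given $\xi>0$, use (8) to choose $b$ with $\Phi(b,\cdot)\ge R-\xi$ on $[0,r_0]$. Since $\Phi(b,r^*)\le R$, convexity gives $\Phi(b,\cdot)\ge R-\xi-\xi/(r_0-r^*)$ on $[r_0,r_1]$. Let $\xi\to0$. The reverse inequality follows from (8). $\blacksquare$

**Theorem 3.** Fix any $N,M,P$, any $\kappa\ge0$ and any $\xi>0$. There are networks of identical sensors with $Q=2$ and arbitrarily large $\mathrm{AoI}^{\rm opt}$ for which
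$$\mathrm{AoI}^{\rm pil}\ge\big(R(P/N,\kappa)-\xi\big)\mathrm{AoI}^{\rm opt}.$$
This holds even if the limit of $P$ pilots is imposed only on time average.

*Proof.* Fix $b>0$ and let $\eta\to0$. State 1 has probability $\eta$ and energy $\omega_1=\sqrt\eta$. State 2 has probability $1-\eta$ and energy $\omega_2=1$. No packets are lost. Put $\tau=\ln(1+1/b)$.

*A policy with free pilots.* Divide time into frames of $\lceil\eta^{-1/2}\rceil$ slots, and reserve one slot per frame for each sensor. A sensor transmits in its reserved slot if its age is at least $\tau/\eta$. In an unreserved slot, it transmits if it is the only sensor in state 1. At most one sensor transmits per slot.

The time between two deliveries of a sensor, multiplied by $\eta$, is bounded. Uniformly over the past, it converges in law to $W\wedge\tau$, where $W$ is a unit exponential. The expected energy of such a cycle tends to $e^{-\tau}$, also uniformly. By Wald's identity, the long-run power and mean age are, respectively,
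$$(1+o(1))\frac{\eta e^{-\tau}}{1-e^{-\tau}}=(b+o(1))\eta,\qquad(1+o(1))\frac{\mathbb E[(W\wedge\tau)^2]}{2\eta\,\mathbb E[W\wedge\tau]}=\frac{H(b,1)+o(1)}\eta .$$

Let the common budget $\mathcal E=b_\eta\eta$ be the largest power used by a sensor under this policy, so that $b_\eta\to b$. Set $\delta_n=\kappa\mathcal E$. Then $\mathrm{AoI}^{\rm opt}\le(H(b,1)+o(1))/\eta$. No feasible policy gives a sensor a delivery rate above $\eta+\mathcal E$, so $\mathrm{AoI}^{\rm opt}\to\infty$.

*Every policy with limited pilots.* Take a feasible policy of finite cost. Pass to limits as in Section III-A, including a limiting pilot rate $\nu_n$ for each sensor. The power budget implies $\kappa\nu_n\le1$, and it limits the rate of state-2 transmissions to $(1-\kappa\nu_n)\mathcal E$.

The rate of deliveries made at ages at least $x$ is $\mu^n_x$. Such a delivery in state 1 requires both a poll and an age of at least $x$. These events are determined before $q_n(t)$ is seen. Therefore
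$$\mu^n_x\le\eta\big[(1-\kappa\nu_n)b_\eta+(G^n_x\wedge\nu_n)\big].$$
By Lemma 1(a), the mean of $\mu^n$ is at least
$$\frac{H((1-\kappa\nu_n)b_\eta,\nu_n)}\eta\ge\Big(1\wedge\frac b{b_\eta}\Big)\frac{H(b,1)}\eta\,\Phi(b,\nu_n).$$
The average of the $\nu_n$ is at most $r_1$. Averaging over $n$ and using convexity gives
$$\liminf_{\eta\to0}\frac{\mathrm{AoI}^{\rm pil}}{\mathrm{AoI}^{\rm opt}}\ge\min_{0\le r\le r_1}\Phi(b,r).$$
Now choose $b$ by Lemma 4. $\blacksquare$

The same proof covers sequential polling within a slot. It also covers transmissions without a pilot, if a low-power packet gets through only in state 1. Such transmissions spend at least one unit of energy per expected delivery, which is all that the proof uses about state 2.

## IV. Evaluation of the Factor

**Proposition 1.** For $0<\varphi\le1$,
$$1+\frac12\,\frac{(1-\varphi)^2}\varphi\le R(\varphi,0)\le1+\frac{16}{27}\,\frac{(1-\varphi)^2}\varphi .$$
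For general $\kappa$, we have $R(\varphi,\kappa)=(1+o(1))/(2r_0)$ as $r_0\to0$.

*Proof.* By (3), $R\ge(r_0+1/r_0)/2$. This gives both lower bounds.

For $\kappa=0$, use $u/(b+u)\le1/(1+b)$ and $b+\varphi\ge\varphi(1+b)$ to get
$$H(b,\varphi)-H(b,1)=\int_\varphi^1\frac{u(u-\varphi)\,du}{(b+\varphi)(b+u)}\le\frac{(1-\varphi)^2}{2\varphi(1+b)^2}.$$
Put $t=\sqrt{b/(1+b)}$. The inequality $\ln(1+x)\le x/\sqrt{1+x}$ gives $H(b,1)\ge1-t$. Hence
$$(1+b)^2H(b,1)\ge\frac1{(1-t)(1+t)^2}\ge\frac{27}{32},$$
which proves the first upper bound.

For the second, fix $\xi\in(0,1)$ and take $r=(1-\xi)r_0$, so that $1-\kappa r\ge\xi$. If $b\ge\xi$, then $\Phi(b,r)\le(1+1/\xi)/\xi$. If $b<\xi$, then $\Phi(b,r)\le(r+1/r)/(2H(\xi,1))$. Let $r_0\to0$ and then $\xi\to0$. $\blacksquare$

Table I gives rounded numerical values of (2). They are not used in any proof.

*Table I: The factor $R$ and the slow-down factor $1/r_0$.*

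| $(\varphi,\kappa)$ | $(0.75,0)$ | $(0.5,0)$ | $(0.25,0)$ | $(1,0.5)$ | $(1,1)$ | $(1,2)$ |
|---|---|---|---|---|---|---|
| $R$ | 1.04 | 1.25 | 2.13 | 1.36 | 1.67 | 2.26 |
| $1/r_0$ | 1.33 | 2 | 4 | 1.5 | 2 | 3 |

In the last two columns, polling in every slot would leave some sensor with no energy for updates.

## V. Conclusion

We have shown how far the pilot requirement of [1] can be reduced over independent memoryless channels. Up to half a slot, the worst-case AoI factor tends to $R(\varphi,\kappa)$ when $M$ and $P$ grow. It also does so for every $M$ when each sensor type occurs many times. The worst case is approached by a channel with one rare, cheap state and one common, expensive state. When $\min\{M,P\}$ is small and sensor types are not repeated, our bounds differ by the factor $\Gamma\le11$, and the exact constant remains open.

## Appendix: Proof of Theorem 2

Constants below depend only on $\varphi$ and $\kappa$. Since $P\ge\varphi L$ and $\mathrm{AoI}^{\rm opt}\ge1$, Theorem 1 proves the claim if $M\ge L^{2/5}$ or if $L$ is bounded. So assume that $M<L^{2/5}$ and that $L$ is large. Put
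$$r=r^*,\quad s=1-\kappa r,\quad\theta=r/s,\quad\alpha=L^{-1/5},\quad K=\lceil1/\alpha\rceil,\quad\gamma=(1-\alpha)^2.$$

Take a feasible free-pilot policy $\pi$ of finite cost. Permute the sensors of each class at random before the first slot. This preserves feasibility and cost. All $N_c$ sensors of class $c$ then have the same limits in (4). Lemma 1(b) gives them a common menu $p^c$ and profile $f_c$, and (6) gives $g_c$. By Lemma 2,
$$\frac1N\sum_cN_c\,\mathcal A(g_c)\le R\,J(\pi).\tag{9}$$

**Step 1: Target rates.** In each slot of $\pi$, label every sensor from its age by (5), using fresh randomness. Let $\mathcal B_j=((j-1)\theta/K,\,j\theta/K]$ for $1\le j\le K$. A sensor of class $c$ with label in $\mathcal B_j$ and estimate $q$ has *tag* $(c,j,q)$. The limiting rate at which $\pi$ schedules this tag is
$$Y(c,j,q)=N_c\,\eta_{c,q}\int_{\mathcal B_j}p^c_q(u)\,du.$$

The new policy keeps each class in a list, oldest first, starting from a uniformly random order. Sensors that deliver move to the tail, keeping their relative order. In every slot the policy polls the first $K$ blocks of $h_c=\lfloor rN_c/K\rfloor$ positions in each list. This uses at most $P$ pilots. A polled sensor in block $j$ with estimate $q$ has tag $(c,j,q)$.

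**Step 2: The rates $\gamma sY$ are achievable in one slot.** For a set $S$ of tags, let $Y(S)$ be the sum of their rates, and define
$$\Psi(S)=\mathbb E\big[M\wedge\#\{\text{polled sensors with tag in }S\}\big].$$
We first show that $\Psi(S)\ge\gamma sY(S)$. Put
$$e_{c,j}=\sum_{q:(c,j,q)\in S}\eta_{c,q},\qquad\lambda=\sum_{c,j}\frac{\theta N_c}Ke_{c,j},\qquad F(\ell)=\mathbb E[M\wedge\mathrm{Poi}(\ell)].$$
The function $F$ is increasing and concave, with $F(0)=0$. A Bernoulli variable is smaller in convex order than a Poisson variable of the same mean. Also, $h_c\ge(1-\alpha)s\theta N_c/K$ for large $L$. Hence
$$\Psi(S)\ge F\Big(\sum_{c,j}h_ce_{c,j}\Big)\ge(1-\alpha)sF(\lambda).\tag{10}$$

Suppose that all $e_{c,j}\le\alpha$. Under $\pi$, given the ages and labels, the sensors have tags in $S$ independently. A Bernoulli variable of mean $e\le\alpha$ is stochastically dominated by $\mathrm{Poi}(e/(1-\alpha))$. The limiting mean number of sensors with tags in $S$ is $\lambda$, because the limiting labels are uniform. Jensen's inequality therefore gives
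$$Y(S)\le F\big(\lambda/(1-\alpha)\big)\le F(\lambda)/(1-\alpha).$$
With (10), this proves the inequality.

Suppose instead that some $e_{c,j}>\alpha$. The quantity $\alpha h_c$ is at least a constant times $L^{3/5}$, while $M<L^{2/5}$. By (10) and Chebyshev's inequality,
$$\Psi(S)\ge F(\alpha h_c)\ge(1-\alpha)M\ge\gamma sY(S).$$

Now consider all randomized one-slot rules that schedule at most $M$ polled sensors. Their vectors of expected scheduled counts, indexed by tag, form a compact convex set. This set is closed under decreasing coordinates toward zero. For nonnegative tag weights $w$, scheduling the $M$ heaviest sensors has expected weight
$$\int_0^\infty\Psi(\{w>\ell\})\,d\ell\ge\langle w,\gamma sY\rangle.$$
By the separating hyperplane theorem, some rule has expected counts exactly $\gamma sY$. Symmetrize it over the positions in each block, and use it independently in every slot.

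The decisions and outcomes, indexed by position, are then i.i.d. over slots and independent of the initial order. Each sensor therefore occupies a uniformly random position in its list. Its mean power is at most $\gamma s\mathcal E_n+r\delta_n\le\mathcal E_n$, so the policy is feasible.

**Step 3: Ages in one list.** Fix a class and write $g=g_c$. Let $\hat g$ interpolate $g$ linearly at the points $jr/K$, $0\le j\le K$, and equal $g$ on $[r,1]$. Let $D_k\le M$ be the number of deliveries among the first $k$ positions in a slot.

By Step 2, $\mathbb ED_{jh_c}=\gamma N_c\,g(jr/K)$, and $\mathbb ED_k$ is linear within blocks. Since $Kh_c\le rN_c$ and $\hat g$ is nondecreasing and concave,
$$\mathbb ED_k\ge d_k:=\gamma N_c\,\hat g(k/N_c)\ge\gamma k\,g(1).\tag{11}$$

Let $X_k(t)$ be the age at position $k$, with $X_k(t)=0$ for $k>N_c$. The sensor at position $k$ after a slot has either just delivered or come from a position at least $k+D_k$. The list is sorted by age, so
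$$X_k(t+1)\le1+X_{k+D_k}(t),$$
where $D_k$ is independent of the current ages. Define
$$V_k=\sum_{j=k}^{N_c+M}\frac1{d_{\max\{j-M,1\}}}.$$
For $k\le N_c$ we have $V_k-V_{k+D_k}\ge D_k/d_k$, and so $V_k\ge1+\mathbb EV_{k+D_k}$. Induction on $t$ gives $\mathbb EX_k(t)\le V_k$. By (11), the mean age of the class is at most
$$\frac1{N_c}\Big(\frac{M^2}{d_1}+\sum_{i=1}^{N_c}\frac{i+M}{d_i}\Big)\le\frac1{\gamma N_c}\sum_{i=1}^{N_c}\frac{i/N_c}{\hat g(i/N_c)}+\frac{M^2+M(1+\ln N_c)}{\gamma N_c\,g(1)}.$$

The functions $u/\hat g(u)$ and $u/g(u)$ are nondecreasing and at most $1/g(1)$. They agree at the positive interpolation points and on $[r,1]$. Therefore
$$\frac1{N_c}\sum_{i=1}^{N_c}\frac{i/N_c}{\hat g(i/N_c)}\le\mathcal A(g)+\frac{1/N_c+1/K}{g(1)}.$$
Finally, $1/g(1)\le2\mathcal A(g)$, $N_c\ge L$ and $M<L^{2/5}$. So the mean age of the class is at most $(1+O(L^{-1/5}))\mathcal A(g_c)$. Average over the classes, apply (9), and take the infimum over $\pi$. $\blacksquare$
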